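\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,xcolor,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{problem}{Problem}
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\HPP}{\mathsf{HPP}}
\newcommand{\cost}{\mathbf{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yes}{\textnormal{\textbf{Yes}}}
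\newcommand{\No}{\textnormal{\textbf{No}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\io}[1]{\|#1\|_{\infty\to1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Nearly Exact Hierarchical Clustering in Graph Streams:\\
Tight Communication Bounds and Multi-Pass Space Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta's objective for Hierarchical Clustering (HC) can be approximated in one pass over a graph stream using near-linear space, while optimizing it exactly in one pass takes quadratic space. We study the range between these extremes: how much memory does a $(1+\eps)$-approximation need? Let $\eps$ be at most a small absolute constant, and let
\[
\BB(n,\eps):=n\cdot\min\{n,\eps^{-2}\}\cdot\log(2+\eps^2n).
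\]
For $n$-vertex graphs we prove the following, both for finding a tree and for only estimating the optimal cost.
\begin{itemize}
\item Every randomized $p$-pass algorithm needs $\Omega(\BB(n,\eps)/p)$ bits of space, even on simple unweighted graphs.
\item The same bound holds when the edges arrive in a \emph{uniformly random order} (the same in every pass), on graphs with integer weights bounded by an absolute constant.
\item On both graph classes, the two-party communication complexity is $\Theta(\BB(n,\eps))$. Thus one deterministic message is within a constant factor of the best randomized protocol with \emph{any} number of rounds. Also, one deterministic pass with $O(\BB(n,\eps)\log^3(2+\eps^2n))$ bits suffices. Both upper bounds use exponential time.
\end{itemize}
In particular, on these graphs a constant number of passes and $o(n^2)$ bits suffice exactly when $\eps=\omega(1/\sqrt n)$. The earlier quadratic lower bound was for exact single-pass algorithms on adversarially ordered streams.
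\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

Hierarchical Clustering (HC) arranges a set of data points as the leaves of a rooted tree, so that similar points share small subtrees. There may be quadratically many pairwise similarities, while the tree has only linear size. It is therefore natural to read the similarities as a stream and retain only a summary of them.

Assadi, Chatziafratis, \L\k{a}cki, Mirrokni, and Wang~\cite{ACLMW22} studied this task for Dasgupta's cost function~\cite{Das16}. They showed that a cut sparsifier is a good enough summary for a constant-factor approximation, and that an exact single-pass algorithm must essentially store the graph. Agarwal, Khanna, Li, and Patil~\cite{AKLP22} showed independently that a $(1\pm\eps)$-cut sparsifier loses only a $1\pm\eps$ factor. Such a sparsifier has about $n/\eps^2$ edges and preserves the cost of \emph{every} tree, whereas one usually wants a single tree or a single number. This leads to our question:
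\begin{center}
\emph{Is nearly optimal hierarchical clustering any cheaper than cut sparsification?\\ Does it help to make more passes, or to see the edges in random order?}
\end{center}
We show that, for any constant number of passes, it is essentially no cheaper.

\subsection{Background, Problem Definition, and Related Work}

In Dasgupta's objective, an edge pays its weight times the size of the smallest cluster containing both endpoints (Problem~\ref{prob:HC}). Minimizing the total is NP-hard~\cite{Das16}, and an $O(\sqrt{\log n})$-approximation can be found in polynomial time~\cite{CC17}. We are concerned with space and communication, and place no limit on running time.

\paragraph{Streaming HC.}
The results of~\cite{AKLP22} give a $(1+\eps)$-approximation in one pass and $\widetilde O(n/\eps^2)$ space. The lower bounds of~\cite{ACLMW22} for approximation concern space below $n$. Their $\Omega(n^2)$ bound for exact HC uses graphs of cost $\Theta(n^3)$, with a difference of $\Theta(n)$ between the two cases, so it tolerates $\eps=O(1/n^2)$. It is a reduction from the Index problem and applies to a single pass in adversarial order.

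\paragraph{Cut problems.}
A sketch that preserves all cuts needs $\Omega(n/\eps^2)$ bits~\cite{ACKQWZ16}, and a further logarithmic factor when $\eps$ is not too small~\cite{CKST19}. Such bounds do not automatically transfer to optimization problems. For example, minimum cut has a single-pass $(1+\eps)$-approximation in $\widetilde O(n/\eps)$ space~\cite{DGLLNSW25}.

The closest lower bound to ours is due to Liu, Nguyen, Singer, and Woodruff~\cite{LNSW26}. They prove that \emph{outputting} a $(1-\eps)$-approximate maximum cut in one adversarial pass takes $\Omega(\eps^{-2}n\log(\eps^2n))$ bits. For estimating the value, they prove a similar bound against deterministic single-pass algorithms. Those proofs recover the input graph from the memory state. Randomized estimation in several passes calls for a different argument.

\subsection{Our Contributions}

Recall that $\BB(n,\eps)=n\cdot\min\{n,\eps^{-2}\}\cdot\log(2+\eps^2n)$. In the statements below, $\eps$ is at most a sufficiently small absolute constant and may depend on $n$. Our main result is a multi-pass lower bound.

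\begin{result}\label{res:lower}
Any randomized $p$-pass algorithm that estimates the optimal HC cost within $1\pm\eps$, or finds a $(1+\eps)$-approximate tree, uses $\Omega(\BB(n,\eps)/p)$ bits. This holds for simple unweighted graphs in adversarial order. It also holds for graphs with integer weights bounded by an absolute constant, in a uniformly random order that is the same in every pass.
\end{result}

For $\eps=O(1/\sqrt n)$ the bound is $\Omega(n^2/p)$. So the quadratic lower bound of~\cite{ACLMW22} survives a relative error of order $1/\sqrt n$ and any constant number of passes. For $\eps\geq n^{-0.49}$ the bound is $\Omega(n\log n/(p\eps^2))$. Result~\ref{res:lower} follows from a communication lower bound, which is tight up to a constant factor.

\begin{result}\label{res:cc}
Suppose the edges of a graph with constant-bounded integer weights are divided between two players. Both versions of $(1+\eps)$-approximate HC have communication complexity $\Theta(\BB(n,\eps))$. The upper bound uses one deterministic message, and the lower bound allows randomization and any number of rounds.
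\end{result}

The protocol can be turned into a streaming algorithm at a small loss.

\begin{result}\label{res:alg}
On graphs with constant-bounded integer weights, a deterministic single-pass algorithm solves both versions using $O(\BB(n,\eps)\cdot\log^3(2+\eps^2n))$ bits and exponential time.
\end{result}

The upper bounds are short consequences of known tools. They are useful here because the overhead depends on $\eps^2n$ rather than on $n$, which places the threshold for subquadratic space exactly at $\eps=\Theta(1/\sqrt n)$. We leave open whether the factor $1/p$ in Result~\ref{res:lower} is tight, and whether the random-order bound holds without weights. We make no attempt to optimize constants.

\subsection{Our Techniques}

\paragraph{A hard problem for interactive protocols.}
As in~\cite{LNSW26}, we start from a random bipartite graph in which each vertex $j$ on one side has $d\approx\eps^{-2}$ neighbors. A $\pm1$ labeling of the other side gives $j$ an imbalance $a_j$ of order $\sqrt d$, and placing $j$ well gains $|a_j|$. That paper also uses the fact that neighborhoods with small overlap have nearly independent imbalances under a random labeling.

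We plant a hidden labeling under which the imbalances are correlated with a noisy system of sparse parity equations, a familiar source of hardness in property testing~\cite{BOT02}. The correlation is carried by a rapidly oscillating sine of $a_j$. A similar periodic tilt appears in the continuous LWE problem~\cite{BRST21}. For us the sine has two uses. The addition formula factors it between the two players however the edges are divided, and its high frequency makes each player's factor nearly unbiased. We then apply the corruption method~\cite{BFS86}. On any large rectangle, the hidden labeling extracts a high-entropy string from each player's input. A Fourier argument in the style of two-source extractors~\cite{CG88} shows that two such strings cannot avoid the planted distribution.

\paragraph{From the hard problem to HC.}
The planted structure changes the cost by a $1/\sqrt d$ fraction, so every level of the tree must be controlled to that precision. We use Dasgupta's observation that all binary trees have the same cost on a clique. A perturbed clique therefore behaves like a graph with \emph{signed} weights, and padding it with extra vertices reduces HC to finding one flat partition. Writing the parity equations directly into the graph would need edges of weight $\sqrt d$. We avoid them by using the fact that a random projection of a cube is almost a Euclidean ball~\cite{FLM77}.

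\section{Preliminaries}

\paragraph{Notation.}
Logarithms are in base two. A \emph{signed graph} is a real symmetric matrix $M$ with zero diagonal. We write $w(M)=\sum_{u<v}M_{uv}$, and $\inn_M(\PP)$ for the total weight of the pairs that lie inside a part of the partition $\PP$. For $q\in\IR^k$, let $\rms(q)=\norm q_2/\sqrt k$. For a matrix $W$, let $\io W=\max\{\norm{Wx}_1:\norm x_\infty\leq1\}$. This maximum is attained at a sign vector. We write $\KL(U)$ for the KL-divergence of a random variable $U$ from the uniform distribution on its domain. Finally, $g$ is a standard Gaussian and $\kappa=\Exp|g|=\sqrt{2/\pi}$.

\subsection{Problem Definition}

An \emph{HC-tree} is a rooted tree whose leaves are the vertices. Its \emph{clusters} are the leaf sets of its subtrees.

\begin{problem}[$(1+\eps)$-approximate HC]\label{prob:HC}
For an HC-tree $\TT$, let $|\TT[u\vee v]|$ be the size of the smallest cluster containing $u$ and $v$, and let
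\[
\cost_G(\TT)=\sum_{u<v}G_{uv}\cdot|\TT[u\vee v]|,\qquad \OPT(G)=\min_\TT\cost_G(\TT).
\]
Given a graph $G$ with nonnegative weights, the \emph{value version} asks for a number in $(1\pm\eps)\cdot\OPT(G)$. The \emph{tree version} asks for a tree of cost at most $(1+\eps)\cdot\OPT(G)$.
\end{problem}

A stream lists each edge once, together with its weight, and the algorithm answers after its last pass. In the communication model, each edge is given to exactly one of Alice and Bob, who share random coins, and Bob answers. Algorithms and protocols must succeed with probability $2/3$ on every graph. When the order or the division of the edges is random, this probability includes that choice.

\subsection{Standard Results on Dasgupta's Cost}

For $1\leq t<n$, let $\PP_t(\TT)$ be the partition into maximal clusters of size at most $t$, and let $\PP_0(\TT)$ consist of singletons. Two vertices $u,v$ are separated by $\PP_t(\TT)$ exactly when $t<|\TT[u\vee v]|$. This gives the following identity.

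\begin{fact}[cf.~\cite{CC17}]\label{fact:levels}
For every signed graph $M$, $\ \cost_M(\TT)=\sum_{t=0}^{n-1}\big(w(M)-\inn_M(\PP_t(\TT))\big)$.
\end{fact}

Each summand is half the sum of the cuts defined by the parts, which yields the next fact. A \emph{$(1\pm\eps)$-cut sparsifier} is a reweighted subgraph that preserves all cuts within $1\pm\eps$.

\begin{fact}[\cite{AKLP22}]\label{fact:sparsifier}
A $(1\pm\eps)$-cut sparsifier preserves the cost of every HC-tree within $1\pm\eps$.
\end{fact}

\begin{fact}[\cite{Das16}]\label{fact:clique}
Every graph with nonnegative weights has a binary optimal tree. On the unit-weight clique $K_n$, every binary tree has cost $(n^3-n)/3$.
\end{fact}

\begin{fact}\label{fact:signs}
Give each part of $\PP$ an independent uniform sign, and let $x_v$ be the sign of the part containing $v$. Then $\inn_M(\PP)=\Exp\sum_{u<v}M_{uv}x_ux_v$.
\end{fact}

The analytic results that we use are stated in Appendix~\ref{app:tools}.

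\section{A One-Way Protocol and a Single-Pass Algorithm}

We begin with the upper bounds in Results~\ref{res:cc} and~\ref{res:alg}. Write $\ell=\log(2+\eps^2n)$.

\begin{theorem}\label{thm:upper}
Let $0<\eps\leq1$, and suppose the edge weights are integers bounded by a constant. Both versions of Problem~\ref{prob:HC} have a deterministic one-way protocol with $O(\BB(n,\eps))$ bits, and a deterministic single-pass algorithm with $O(\BB(n,\eps)\cdot\ell^3)$ bits.
\end{theorem}

We cannot afford $\log(1/\eps)$ bits for each weight of a sparsifier. We therefore sparsify by repeated signing, a known approach (see, e.g.,~\cite{RR20}), in a form that only ever doubles weights.

\begin{lemma}\label{lem:halve}
In any weighted graph with $k$ edges, one can delete at least $k/4$ edges and double the weights of some others so that every cut is preserved within $1\pm6\sqrt{n/k}$.
\end{lemma}
\begin{proof}
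Let $\mathcal L$ be the Laplacian. For an edge $e=uv$ of weight $w_e$, put $\xi_e=\sqrt{w_e}\,\mathcal L^{+/2}(\one_u-\one_v)$. Then $\sum_e\xi_e\xi_e^\top\preceq I$, so at least $k/2$ edges have $\norm{\xi_e}_2^2\leq2n/k$. Summing over these edges only, $\sum(\xi_e\xi_e^\top)^2\preceq(2n/k)I$. By Proposition~\ref{prop:kls}, they have a signing with $\norm{\sum\pm\xi_e\xi_e^\top}\leq4\sqrt{2n/k}$. Delete the larger sign class and double the smaller one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Fact~\ref{fact:sparsifier}, it suffices to obtain a $(1\pm\eps/3)$-cut sparsifier and try all trees on it. Let $C$ be a large constant. In each part below we choose a number $k_0$. If $k_0\geq n^2$, we use the whole adjacency matrix instead, which is then within the claimed bound.

For the protocol, let $k_0=\lceil Cn/\eps^2\rceil$. Alice applies Lemma~\ref{lem:halve} to her graph until at most $k_0$ edges remain. This takes $O(\ell)$ steps, and the errors are bounded by a geometric series with sum $O(\sqrt{n/k_0})$. Each weight has been doubled $O(\ell)$ times. She lists the remaining edges in sorted order by encoding the gaps between them. Together with the weights, this takes $O(k_0\log(2+n^2/k_0)+k_0\ell)=O(k_0\ell)$ bits. Bob adds his own edges.

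For the stream, let $k_0=\lceil Cn\ell^2/\eps^2\rceil$ and use merge-and-reduce~\cite{McG14}. Each batch of $k_0$ edges is a summary of level zero. Two summaries of the same level are merged, and at most three applications of Lemma~\ref{lem:halve} turn the union into a summary of the next level with at most $k_0$ edges. There are $O(\ell)$ levels, so the total error is $O(\ell\sqrt{n/k_0})\leq\eps/3$. We store $O(\ell)$ summaries of $O(k_0\ell)$ bits each, or $O(n\ell^4/\eps^2)$ bits in all. The edges to delete and double can be found by exhaustive search within this space. Enumerating trees needs a further $O(n\log n)=O(\BB(n,\eps))$ bits.
\end{proof}

\section{A Lower Bound for Any Number of Rounds}

We now prove Result~\ref{res:lower} and the lower bound in Result~\ref{res:cc}.

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0>0$ and $w_0$ such that the following holds for all sufficiently large $n$ and all $0\leq\eps\leq\eps_0$. Either version of Problem~\ref{prob:HC} requires $\Omega(\BB(n,\eps))$ bits of randomized communication, regardless of the number of rounds, in each of these settings:
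\begin{enumerate}[label=(\alph*)]
\item the graph is simple and unweighted, and its edges are divided adversarially;
\item the weights lie in $\{1,\dots,w_0\}$, and each edge is assigned to a player by an independent fair coin.
\end{enumerate}
Consequently, $p$-pass algorithms need $\Omega(\BB(n,\eps)/p)$ bits for the graphs of (a) in adversarial order, and for the graphs of (b) in a uniformly random order that is the same in every pass.
\end{theorem}

\subsection{A High-Level Overview of the Proof of Theorem~\ref{thm:lower}}

Step one defines the \emph{Hidden Parity Problem}, in which the players must tell a uniformly random table $X\in[b]^{m\times d}$ from a planted one. Step two shows that this takes $\Omega(md\log b)$ bits, a constant fraction of the table. Step three turns $X$ into a matrix $W$ for which $\io W$ is larger in the planted case. Step four turns $W$ into a graph whose optimal cost differs by a factor $1+\Omega(1/\sqrt d)$ between the two cases.

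\paragraph{Parameters.}
Let $\tau$ be the reciprocal of a sufficiently large integer constant, and set
\[
\delta=\tau^3,\quad K=\delta^{-2},\quad\Delta=3K^{10},\quad\alpha=\frac1{240\Delta^3},\quad\eta=\frac{\alpha}{10^4},\quad\theta=\frac1{4\tau}.
\]
Since $\eta$ is a constant times a fixed power of $\tau$, we may assume that
\begin{equation}\label{eq:theta}
200\,e^{-\theta^2/4}\leq\eta.
\end{equation}
The size of an instance is given by an integer $d\geq d_0$ and an even integer $b\geq b_0$. Here $d_0$ and $b_0$ are sufficiently large in terms of $\tau$, and $b_0$ is even. Put
\[
r=db,\qquad m=\Delta r/3,\qquad N=m\sqrt d,\qquad\omega=\theta/\sqrt d\leq\pi/4.
\]
We identify $[r]$ with $[d]\times[b]$ and call the sets $\{i\}\times[b]$ \emph{blocks}. In the four steps, $O(\cdot)$ hides only absolute constants that do \emph{not} depend on $\tau$. Errors of order $O(\delta)$ are therefore negligible next to a gap of order $\tau^2$.

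\subsection{Step One: The Hidden Parity Problem}

The parity equations are the rows of a fixed sparse matrix. Its existence is standard, and we give the proof in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:H}
There is a matrix $H\in\{0,1\}^{m\times r}$, with three ones in each row and $\Delta$ ones in each column, such that:
\begin{enumerate}[label=(\roman*)]
\item no nonempty set of at most $\alpha m$ rows sums to zero modulo two;
\item $\norm{H^\top\zeta}_2\leq(\sqrt\Delta+2)\norm\zeta_2$ for all $\zeta\perp\one$.
\end{enumerate}
\end{lemma}

For $\sigma\in\{\pm1\}^r$, let $\chi_j(\sigma)$ be the product of the three entries of $\sigma$ selected by row $j$ of $H$. A \emph{key} is a vector $y\in\{\pm1\}^r$ with $y(i,2e)=-y(i,2e-1)$ for all $i\in[d]$ and $e\in[b/2]$. For a table $X\in[b]^{m\times d}$ and a key $y$, define
\[
a_j=\sum_{i=1}^dy(i,X_{ji})\qquad(j\in[m]).
\]
If $y$ is fixed and $X$ is uniform, then $a_j$ is a sum of $d$ independent uniform signs. In particular, $\Exp\sin(\omega a_j)=0$.

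\begin{problem}[Hidden Parity Problem ($\HPP$)]
A table $X\in[b]^{m\times d}$ is drawn in one of two ways.
\begin{itemize}
\item \No-case: $X$ is uniform.
\item \Yes-case: a key $y$ and a vector $\sigma\in\{\pm1\}^r$ are drawn uniformly and independently. Then $X$ is drawn with the following density relative to the uniform distribution:
\[
\prod_{j=1}^m\Big(1-\tfrac14\,\chi_j(\sigma)\sin(\omega a_j)\Big).
\]
\end{itemize}
Independently of $X$, we draw a public \emph{pattern} consisting of independent uniformly random sets $I_1,\dots,I_m\subseteq[d]$. Alice receives the entries $X_{ji}$ with $i\in I_j$, and Bob receives the others. They must decide which case holds.
\end{problem}

\subsection{Step Two: A Lower Bound for $\HPP$}

\begin{lemma}\label{lem:HPP}
Let $\gamma=\eta/\theta^2$. Every public-coin protocol that exchanges at most $\gamma\,md\log b-7$ bits, including its answer, satisfies
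\[
\Pr\nolimits_{\No}(\text{it answers }\No)-\Pr\nolimits_{\Yes}(\text{it answers }\No)\leq0.03.
\]
\end{lemma}

Let $\rho=\cos^2\omega$. Call a pattern \emph{good} if $\sum_j(\rho^{|I_j|}+\rho^{d-|I_j|})\leq\eta m$. This sum has expectation $2m(1-\frac12\sin^2\omega)^d\leq2me^{-\theta^2/4}$. By~\eqref{eq:theta} and Markov's inequality, the pattern is good with probability at least $0.99$. Fix a good pattern.

We first factor the planted density between the players. Write $a_j=a_j^A+a_j^B$, where $a_j^A$ is the sum over Alice's entries. A \emph{seed} consists of a uniform key $y$ and, independently for each $j$, a uniform choice between
\[
(u_j,v_j)=\big(\sin\omega a_j^A,\,-\cos\omega a_j^B\big)\qquad\text{and}\qquad(u_j,v_j)=\big(\cos\omega a_j^A,\,-\sin\omega a_j^B\big).
\]
The average of $u_jv_j$ over the two choices is $-\frac12\sin\omega a_j$. Given $X$ and the seed, let $U_j$ and $V_j$, for $j\in[m]$, be mutually independent random signs with means $u_j$ and $v_j$. Write $UV$ for their coordinatewise product. The density of the \Yes-distribution at $X$ is then
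\begin{equation}\label{eq:density}
\Exp_{\text{seed}}\ \Exp_{U,V}\ D(UV),\qquad\text{where}\quad D(x):=\Exp_\sigma\prod_{j=1}^m\Big(1+\tfrac12\chi_j(\sigma)x_j\Big)\geq0.
\end{equation}
Expanding the product gives $D(x)=\sum_J2^{-|J|}\prod_{j\in J}x_j$, where $J$ ranges over the sets of rows of $H$ that sum to zero modulo two. By Lemma~\ref{lem:H}(i), the Fourier coefficients of $D$ satisfy
\begin{equation}\label{eq:bias}
\widehat D(\emptyset)=1,\qquad|\widehat D(J)|\leq2^{-\alpha m}\quad\text{for }J\neq\emptyset.
\end{equation}

The next claim says that $U$ keeps almost full entropy after conditioning on a short transcript.

\begin{claim}\label{clm:entropy}
Suppose Alice's input is uniform on a set of density at least $2^{-\gamma md\log b}$ and is independent of the seed. Then $\Exp_{\textnormal{seed}}\KL(U\mid\textnormal{seed})\leq3\eta m$. The same holds for Bob and $V$.
\end{claim}
\begin{proof}
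Let $Y_j\in[b]^{I_j}$ be Alice's part of row $j$, and first fix the seed. Given $Y_{<j}$, the sign $U_j$ is independent of $U_{<j}$. Hence its entropy given $U_{<j}$ is at least its entropy given $Y_{<j}$. A sign with mean $x$ has entropy at least $1-x^2$, and $u_j$ is the real or imaginary part of $e^{\mathrm i\omega a_j^A}$. The chain rule now gives
\begin{equation}\label{eq:chain}
\KL(U\mid\text{seed})\leq\sum_j\Exp_{Y_{<j}}\Big|\Exp\big[e^{\mathrm i\omega a_j^A}\mid Y_{<j}\big]\Big|^2.
\end{equation}

Fix $Y_{<j}$. Let $Y_j,Y_j'$ be independent samples from the conditional distribution, and let $c_j$ be the number of coordinates in which they agree. Averaged over the key, the squared modulus in~\eqref{eq:chain} equals
\[
\Exp_{Y_j,Y_j'}\ \prod_{i\in I_j}\Exp_y\exp\big(\mathrm i\omega\,(y(i,Y_{ji})-y(i,Y'_{ji}))\big).
\]
A factor is $1$ if $Y_{ji}=Y'_{ji}$. Otherwise it is $\cos^2\omega$ or $\cos2\omega$, and both lie in $[0,\rho]$. So the product is at most
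\[
\rho^{|I_j|-c_j}\leq\rho^{|I_j|}+(1-\rho)c_j\leq\rho^{|I_j|}+\theta^2c_j/d.
\]

To bound $c_j$, fix $Y_j'$. If $Y_j$ were uniform, $b^{c_j}$ would have expectation $(2-1/b)^{|I_j|}\leq2^d$. Thus Fact~\ref{fact:dv} gives
\[
\Exp[c_j\mid Y_{<j}]\cdot\log b\leq\KL(Y_j\mid Y_{<j})+d.
\]
By the chain rule, the expectations of these divergences sum to $\KL(Y_1,\dots,Y_m)\leq\gamma md\log b$. Altogether,
\[
\Exp_{\text{seed}}\KL(U\mid\text{seed})\leq\eta m+\frac{\theta^2}{d}\cdot\frac{\gamma md\log b+md}{\log b}\leq3\eta m,
\]
since $b\geq b_0$. The argument for Bob is the same.
\end{proof}

\begin{claim}\label{clm:rectangle}
Every rectangle $R$ with $\Pr_{\No}(R)\geq2^{-\gamma md\log b}$ has $\Pr_{\Yes}(R)\geq0.99\Pr_{\No}(R)$.
\end{claim}
\begin{proof}
Let $X$ be uniform on $R$. By~\eqref{eq:density}, $\Pr_{\Yes}(R)/\Pr_{\No}(R)=\Exp D(UV)$. Given the seed, $U$ and $V$ are independent because $R$ is a rectangle. Let $F_U$ and $F_V$ be their conditional densities relative to the uniform distribution on $\{\pm1\}^m$.

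Obtain $f_U$ from $F_U$ by replacing all values above $2^{\alpha m/2}$ by zero, and let $q_U$ be the probability mass removed. Define $f_V$ and $q_V$ likewise. Since $x\log(1/x)\leq1$ on $[0,1]$, the positive part of $\log F_U(U)$ has expectation at most $\KL(U\mid\text{seed})+1$. Both sides of $R$ have density at least $\Pr_{\No}(R)$, so Markov's inequality and Claim~\ref{clm:entropy} give
\[
\Exp_{\text{seed}}[q_U+q_V]\leq2\cdot\frac{3\eta m+1}{\alpha m/2}\leq0.005.
\]
Under the uniform distribution, $f_U^2$ and $f_V^2$ have mean at most $2^{\alpha m/2}$. We use $D\geq0$, and then~\eqref{eq:bias} with the Cauchy--Schwarz inequality and Parseval's identity, to get
\[
\Exp[D(UV)\mid\text{seed}]\geq\sum_J\widehat D(J)\widehat f_U(J)\widehat f_V(J)\geq(1-q_U)(1-q_V)-2^{-\alpha m/2}.
\]
Averaging over the seed proves the claim, as $m$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:HPP}]
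Fix the coins and a good pattern. The protocol partitions the inputs into at most $2^{\gamma md\log b-7}$ rectangles, each with a fixed answer. Those too small for Claim~\ref{clm:rectangle} have total \No-probability at most $2^{-7}<0.01$. Summing Claim~\ref{clm:rectangle} over the other rectangles with answer \No{} bounds the difference in the lemma by $0.02$. Patterns that are not good add at most $0.01$.
\end{proof}

\subsection{Step Three: From $\HPP$ to a Matrix Norm}

For $\xi\in[b]^d$, let $\phi(\xi)\in\IR^r$ be its centered indicator, whose $(i,e)$ entry is $\one[\xi_i=e]-1/b$. For $q\in\IR^r$, let $q^\circ$ be $q$ with the mean of each block subtracted from that block. We use the following observation repeatedly. If $q\in[-1,1]^r$ and $\xi$ is uniform, then
\begin{equation}\label{eq:sum}
\ip{\phi(\xi)}q=\sum_{i=1}^dq^\circ(i,\xi_i)
\end{equation}
is a sum of independent mean-zero terms bounded by $2$, with total variance $d\cdot\rms(q^\circ)^2\leq d$.

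We need a fixed matrix $L$ with bounded entries that can produce any of the vectors $\tau\sqrt d\,H\sigma^\circ$, but essentially nothing of larger Euclidean norm.

\begin{lemma}\label{lem:L}
There is a matrix $L\in[-1/b,1/2]^{m\times Kr}$, whose entries sum to zero, such that:
\begin{enumerate}[label=(\roman*)]
\item $\norm{L^\top\zeta}_1\leq(\sqrt3\,\tau\rms(\zeta)+O(\delta))N$ for all $\zeta\in[-1,1]^m$;
\item for every $\sigma\in\{\pm1\}^r$, some $z\in[-1,1]^{Kr}$ has $\norm{Lz-\tau\sqrt d\,H\sigma^\circ}_1=O(\delta N)$;
\item $\norm{Lz}_1\leq(f/(\delta r)+O(\delta))N$ for all $z\in[-1,1]^{Kr}$ with at most $f$ nonzero entries;
\item $\norm{L\one}_1=O(\delta N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S\in\IR^{r\times Kr}$ have independent columns $S_v=\phi(\xi_v)$, with each $\xi_v$ uniform. Put $E=r\sqrt{Kd}=\delta Kr\sqrt d$. The entries of $S$ have mean zero and second moment at most $1/b$, so $\Exp\norm{S\one}_1\leq E$.

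Apply Proposition~\ref{prop:uniform} to the columns of $S$, once with the function $|x|$ and once with $(|x|-\sqrt d/\delta)_+$. In both cases the expected maximum deviation is at most $4E$. We compute the means from~\eqref{eq:sum}, using Proposition~\ref{prop:be} for the first function and the bound $(|x|-\sqrt d/\delta)_+\leq\delta x^2/\sqrt d$ for the second. It follows that we can fix $S$ so that $\norm{S\one}_1=O(E)$ and, for all $q\in[-1,1]^r$,
\begin{align}
\norm{S^\top q}_1&=\kappa Kr\sqrt d\,\rms(q^\circ)\pm O(E),\label{eq:round}\\
\sum_v\big(|\ip{S_v}q|-\sqrt d/\delta\big)_+&=O(E).\label{eq:tail}
\end{align}

Let $\lambda=\tau/(\kappa K)\leq1/6$ and $L=\lambda HS$. The entries of $HS$ lie in $[-3/b,3]$, and each of its columns sums to zero. Also,
\[
\norm{Hq}_1\leq\Delta\norm q_1,\qquad\lambda\Delta Kr=3\tau m/\kappa\leq m,\qquad\lambda\Delta E\leq\delta N.
\]
Part (iv) follows at once.

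For (i), let $q=H^\top\zeta/\Delta\in[-1,1]^r$, and let $\bar\zeta$ be the mean of $\zeta$. By Lemma~\ref{lem:H}(ii),
\[
\rms(q^\circ)\leq\rms(q-\bar\zeta\one)\leq\frac{(\sqrt\Delta+2)\sqrt m}{\Delta\sqrt r}\,\rms(\zeta)\leq\frac{\rms(\zeta)}{\sqrt3}+\delta.
\]
Now apply~\eqref{eq:round} to $\norm{L^\top\zeta}_1=\lambda\Delta\norm{S^\top q}_1$.

For (ii), the minimax theorem gives
\[
\min_{z\in[-1,1]^{Kr}}\norm{\kappa K\sqrt d\,\sigma^\circ-Sz}_1=\max_{q\in[-1,1]^r}\Big(\kappa K\sqrt d\,\ip q{\sigma^\circ}-\norm{S^\top q}_1\Big).
\]
Since $\ip q{\sigma^\circ}=\ip{q^\circ}\sigma\leq r\cdot\rms(q^\circ)$, the right side is $O(E)$ by~\eqref{eq:round}. Multiplying by $\lambda H$ proves (ii).

For (iii), equation~\eqref{eq:tail} gives $\norm{Sz}_1=\max_{q\in[-1,1]^r}\sum_vz_v\ip{S_v}q\leq f\sqrt d/\delta+O(E)$, and we multiply by $\lambda\Delta$.
\end{proof}

Given a table $X$, let $A\in\IR^{m\times r}$ have rows $\phi(X_1),\dots,\phi(X_m)$, and define
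\[
W=[\,A\mid L\,],\qquad\nu=\kappa\big(1+\tfrac32\tau^2\big).
\]
Let $Q$ be the set of columns of $W$, so $|Q|=(K+1)r$. Since $A\one=0$, for every $X$ the entries of $W$ sum to zero and $\norm{W\one}_1=O(\delta N)$.

Both cases of the analysis use the function $\Phi(h)=\Exp|g+h|$. It is even, convex and $1$-Lipschitz, with $\Phi(0)=\kappa$ and $\Phi''(h)=\kappa e^{-h^2/2}$. Hence
\begin{equation}\label{eq:Phi}
\kappa(1+h^2/2)-O(h^4)\leq\Phi(h)\leq\kappa(1+h^2/2).
\end{equation}

\begin{lemma}\label{lem:no}
In the \No-case, both of the following hold with probability at least $0.95$:
\begin{enumerate}[label=(\roman*)]
\item $\io W\leq(\nu+O(\delta))N$;
\item $\norm{Wx}_1\leq(2f/(\delta r)+O(\delta))N$ for all $f$ and all $x\in[-1,1]^Q$ with at most $f$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
The rows of $W$ are independent. A column of $A$ has expected squared norm at most $m/b=\Delta d/3$. A column of $L$ has squared norm at most $3\lambda^2\Delta d$, because $H$ has operator norm $\sqrt{3\Delta}$. By Proposition~\ref{prop:uniform},
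\[
\Exp\sup_{x\in[-1,1]^Q}\big|\,\norm{Wx}_1-\Exp\norm{Wx}_1\big|=O\big((r+\lambda Kr)\sqrt{\Delta d}\big)=O(N/\sqrt\Delta)=O(\delta N).
\]
So with probability $0.95$ the supremum is $O(\delta N)$. It remains to bound $\Exp\norm{Wx}_1$ for each fixed $x=(y,z)\in[-1,1]^r\times[-1,1]^{Kr}$.

Let $h=Lz/\sqrt d$. By~\eqref{eq:sum}, Proposition~\ref{prop:be} and Jensen's inequality,
\[
\Exp|(Wx)_j|\leq\sqrt d\,\Exp|\rms(y^\circ)\,g+h_j|+O(1)\leq\sqrt d\,\big(\Phi(h_j)+O(\delta)\big).
\]
Put $\zeta_j=\Phi'(h_j)\in[-1,1]$. Convexity and~\eqref{eq:Phi} give
\[
\Phi(h_j)+\zeta_j\Big(\frac{\zeta_j}\kappa-h_j\Big)\leq\Phi\Big(\frac{\zeta_j}\kappa\Big)\leq\kappa+\frac{\zeta_j^2}{2\kappa},
\qquad\text{so}\qquad
\Phi(h_j)\leq\kappa+\zeta_jh_j-\frac{\zeta_j^2}{2\kappa}.
\]
Sum over $j$, and bound $\ip\zeta{Lz}\leq\norm{L^\top\zeta}_1$ by Lemma~\ref{lem:L}(i). We obtain
\[
\frac{\Exp\norm{Wx}_1}N\leq\kappa+\sqrt3\,\tau\rms(\zeta)-\frac{\rms(\zeta)^2}{2\kappa}+O(\delta)\leq\nu+O(\delta),
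\]
which proves (i). If $x$ has at most $f$ nonzero entries, then~\eqref{eq:sum} gives $\Exp\norm{Ay}_1\leq N\sqrt{f/r}\leq(\delta+f/(\delta r))N$. Adding Lemma~\ref{lem:L}(iii) proves (ii).
\end{proof}

\begin{lemma}\label{lem:yes}
In the \Yes-case, $\io W\geq(\nu+\tau^2/32-O(\delta))N$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
Condition on the planted key $y$. Each block of $y$ sums to zero, so $(Ay)_j=a_j$. Let $z$ be given by Lemma~\ref{lem:L}(ii) for the planted $\sigma$. We have $\Exp\norm{\sigma-\sigma^\circ}_1\leq r/\sqrt b\leq\delta r$. Hence, with probability $0.99$,
\[
\io W\geq\norm{Ay+Lz}_1\geq\sum_jT_j-O(\delta N),\qquad\text{where}\quad T_j:=\big|a_j+\tau\sqrt d\,(H\sigma)_j\big|.
\]
Each $T_j$ has second moment $O(d)$. Moreover, $T_j$ and $T_{j'}$ are independent unless rows $j$ and $j'$ of $H$ share a column. Thus $\sum_jT_j$ has variance $O(\Delta md)=O(N^2/r)$, and it is within $\delta N$ of its mean with probability $0.99$.

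It remains to compute the mean. Let $\sigma_1,\sigma_2,\sigma_3$ be independent uniform signs, let $h=\tau(\sigma_1+\sigma_2+\sigma_3)$, and define $\Psi(x)=-\Exp[\sin(\theta g)\,|g+x|]$. Under the uniform distribution, $a_j/\sqrt d$ has second moment one and converges in law to $g$ as $d\to\infty$. So for $d\geq d_0$, the definition of the planted density gives
\[
\Exp T_j/\sqrt d\geq\Exp\Phi(h)+\tfrac14\Exp[\sigma_1\sigma_2\sigma_3\Psi(h)]-\delta.
\]
By~\eqref{eq:Phi}, the first term is at least $\nu-O(\tau^4)$. For the second, $\Psi''(x)=\kappa e^{-x^2/2}\sin\theta x$. When $|x|\leq3\tau$ we have $|\theta x|\leq3/4$, and $\kappa\cos(3/4)>0.58$. Therefore, for small $\tau$,
\[
\Psi'''(x)=\kappa e^{-x^2/2}(\theta\cos\theta x-x\sin\theta x)\geq\theta/2
\]
on this interval. It follows that
\[
\Exp[\sigma_1\sigma_2\sigma_3\Psi(h)]=\frac18\int_{[-\tau,\tau]^3}\Psi'''(x_1+x_2+x_3)\,dx\geq\frac{\tau^3\theta}2=\frac{\tau^2}8.\qedhere
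\]
\end{proof}

\subsection{Step Four: From the Matrix Norm to Hierarchical Clustering}

We build two families of graphs at once. They are indexed by a number of copies $k$ and a scale $c$:
\[
(k,c)=(\Delta,1)\quad\text{for setting (a)},\qquad(k,c)=(1,\Delta^2)\quad\text{for setting (b)}.
\]
In both cases $k\sqrt c=\Delta$.

\begin{lemma}\label{lem:graph}
There is $c_0=c_0(\tau)\in(0,1)$ with the following property. Let $(k,c)$ be either pair above, and let $K^3\Delta r\leq n\leq2K^3\Delta r$. Then there are $n$-vertex graphs $G_X$ with edge weights in $\{1,\dots,c\}$, and a number $\Gamma>0$, such that:
\begin{enumerate}[label=(\roman*)]
\item $G_X$ is the edge-disjoint union of a fixed graph and, for each position $(j,i)$, of $k$ edges of weight $c$ that depend only on $X_{ji}$;
\item in the \No-case, $\OPT(G_X)\geq\Gamma$ with probability at least $0.95$;
\item in the \Yes-case, $\OPT(G_X)\leq(1-c_0/\sqrt d)\,\Gamma$ with probability at least $0.95$.
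\end{enumerate}
\end{lemma}

We first pass to flat partitions, where two \emph{anchors} make it unprofitable to use more than two parts. Let $\mu=3N/(\delta r)=\Delta\sqrt d/\delta$. Define a signed graph $M_0$ on $[m]\sqcup Q\sqcup\{\oplus,\ominus\}$ with
\begin{itemize}
\item weight $W_{jv}$ between row $j$ and column $v$;
\item weight $\mu$ between each column and each of the anchors $\oplus,\ominus$;
\item weight $-2\mu|Q|$ between the two anchors.
\end{itemize}

\begin{claim}\label{clm:anchors}
If the conclusions of Lemma~\ref{lem:no} hold, then every partition $\PP$ satisfies
\[
\inn_{M_0}(\PP)\leq\mu|Q|+(\nu/2+O(\delta))N.
\]
\end{claim}
\begin{proof}
Write $W_j(C)=\sum_{v\in C}W_{jv}$. For disjoint sets $C_1,C_2,\ldots\subseteq Q$ and independent uniform signs $\epsilon_i$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_j\max_i|W_j(C_i)|\leq\Exp\Big\|W\sum_i\epsilon_i\one_{C_i}\Big\|_1.
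\end{equation}
Suppose the anchors share a part. Then the pairs involving an anchor contribute at most zero in total. By~\eqref{eq:jensen}, the remaining pairs contribute at most $\io W\leq N\leq\mu|Q|$.

Otherwise, let $C_+$ and $C_-$ be the sets of columns in the parts of $\oplus$ and $\ominus$. Let $F$ be the set of remaining columns, which $\PP$ divides into $C_1,C_2,\dots$. Put $x=\one_{C_+}-\one_{C_-}$. The anchors contribute $\mu(|Q|-|F|)$. Since $2W_j(C_\pm)=W_j(Q)-W_j(F)\pm(Wx)_j$, row $j$ contributes at most
\[
\tfrac12\big(|(Wx)_j|+|W_j(Q)|+|W_j(F)|\big)+\max_i|W_j(C_i)|.
\]
Sum over $j$. Use Lemma~\ref{lem:no}(i) for the first term, $\norm{W\one}_1=O(\delta N)$ for the second, and Lemma~\ref{lem:no}(ii) with~\eqref{eq:jensen} for the last two. The sum is at most
\[
\Big(\frac\nu2+\frac{3|F|}{\delta r}+O(\delta)\Big)N=\mu|F|+\Big(\frac\nu2+O(\delta)\Big)N.\qedhere
\]
\end{proof}

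\paragraph{The padded graph.}
Replace each column by $k$ copies and each anchor by $r$ copies. Define a signed graph $M$ with
\begin{itemize}
\item weight $W_{jv}$ between row $j$ and each copy of column $v$;
\item weight $\mu/r$ between each column copy and each anchor copy;
\item weight $-2k\mu|Q|/r^2$ between each copy of $\oplus$ and each copy of $\ominus$.
\end{itemize}
Merging the copies gives back $kM_0$. So far there are $n_1=m+k|Q|+2r\leq2K\Delta r\leq2\delta^4n$ vertices. Add $n-n_1$ isolated vertices to $M$, and let
\[
G^*=c\cdot\Big(\frac1bK_n+M\Big).
\]
We have $\mu/r=\Delta/(\delta b\sqrt d)$. Hence, for $d\geq d_0$, the last two kinds of weights in $M$ have absolute value at most $1/b$. It follows that all weights of $G^*$ lie in $[0,c]$. Since the entries of $W$ sum to zero, $w(M)$ does not depend on $X$, and $w(G^*)\leq cn^2/b$. The weight in $G^*$ between row $j$ and a copy of column $(i,e)$ of $A$ is $c\cdot\one[X_{ji}=e]$. No other weight depends on $X$.

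\begin{claim}\label{clm:padding}
There is a number $\Gamma_0$, independent of $X$, such that:
\begin{itemize}
\item if the conclusions of Lemma~\ref{lem:no} hold, then $\OPT(G^*)\geq\Gamma_0-O(\delta)\cdot cknN$;
\item if the conclusion of Lemma~\ref{lem:yes} holds, then $\OPT(G^*)\leq\Gamma_0-(\tau^2/64-O(\delta))\cdot cknN$.
\end{itemize}
\end{claim}
\begin{proof}
By Facts~\ref{fact:levels} and~\ref{fact:clique}, it suffices to consider binary trees, and for these
\[
\frac1c\,\cost_{G^*}(\TT)=\frac{n^3-n}{3b}+n\,w(M)-\sum_{t=0}^{n-1}\inn_M(\PP_t(\TT)).
\]
Define $\Gamma_0/c$ to be the right side with the last sum replaced by $nk(\mu|Q|+\nu N/2)$.

Copies of the same vertex have no weight between them and have identical weights to all other vertices. So in any partition we may move them all to the part of the copy that contributes most, without decreasing $\inn_M$. Doing this for each vertex in turn shows that $\max_\PP\inn_M(\PP)\leq k\max_\PP\inn_{M_0}(\PP)$. The first statement now follows from Claim~\ref{clm:anchors}.

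For the second, choose $x\in\{\pm1\}^Q$ with $\norm{Wx}_1=\io W$. Let $V_+$ consist of the copies of $\oplus$, the copies of the columns with $x_v=1$, and the rows with $(Wx)_j\geq0$. Let $V_-$ consist of the rest of the first $n_1$ vertices. Take a binary tree in which $V_+$ is a child of the root and $V_-$ is a cluster.

For $n_1\leq t<n$, the partition $\PP_t$ keeps each of $V_+$ and $V_-$ intact and separates them. Therefore
\[
\inn_M(\PP_t)=k\Big(\mu|Q|+\sum_j\frac{W_j(Q)+|(Wx)_j|}2\Big)=k\big(\mu|Q|+\tfrac12\io W\big).
\]
For $t<n_1$, the copies of $\oplus$ are still separated from those of $\ominus$. Thus only the row--column pairs can contribute negatively. By Fact~\ref{fact:signs}, their contribution is an average of numbers $k\ip\zeta{Wx'}$ with $\norm\zeta_\infty,\norm{x'}_\infty\leq1$, so it is at least $-k\io W$. Hence
\[
\sum_t\inn_M(\PP_t)\geq k\Big((n-n_1)\mu|Q|+\frac{n-3n_1}2\io W\Big)\geq nk\Big(\mu|Q|+\Big(\frac\nu2+\frac{\tau^2}{64}-O(\delta)\Big)N\Big),
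\]
where we used $n_1\leq2\delta^4n$ and $\mu|Q|=O(N/\delta^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The weights of $G^*$ that depend on $X$ are already integers. Round each other weight independently to its floor or ceiling, preserving its expectation. Let $Z$ be the signed graph of rounding errors. The errors are bounded by one, and their variances sum to at most $w(G^*)\leq cn^2/b$. By Bernstein's inequality and a union bound over $x\in\{\pm1\}^n$, we can fix a rounding with
\[
\max_{x\in\{\pm1\}^n}\Big|\sum_{u<v}Z_{uv}x_ux_v\Big|=O\big(\sqrt{cn^3/b}+n\big)=O\big(\sqrt{cn^3/b}\big).
\]
The same $Z$ serves every $X$. Let $G_X=G^*+Z$, which satisfies (i).

By Facts~\ref{fact:levels} and~\ref{fact:signs}, rounding changes the cost of every tree by $O(n\sqrt{cn^3/b})$. Our choice of parameters gives
\[
\sqrt{cn^3/b}=O\big(\sqrt c\,(K^3\Delta)^{3/2}\,r\sqrt d\big)=O\big(\sqrt c\,K^{9/2}\sqrt\Delta\,N\big)=O\big(\delta\sqrt c\,\Delta N\big)=O(\delta ckN).
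\]
So Claim~\ref{clm:padding} also holds for $G_X$. Let $\Gamma$ be the resulting lower bound in the \No-case. Then (ii) follows from Lemma~\ref{lem:no}.

Since $\delta=\tau^3$ and $\tau$ is small, Lemma~\ref{lem:yes} shows that in the \Yes-case, with probability at least $0.95$,
\[
\OPT(G_X)\leq\Gamma-\tau^2cknN/100.
\]
In particular, $\Gamma>0$. By (ii), $\Gamma\leq n\cdot w(G_X)=O(cn^3/b)$. The relative gap is therefore $\Omega(\tau^2Nb/n^2)$. Finally, $Nb=\Delta r^2/(3\sqrt d)$ and $n\leq2K^3\Delta r$, which proves (iii).
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:lower}}

From now on $\tau$ is fixed, and hidden constants may depend on it. Let $w_0=\Delta^2$ and
\[
d=\Big\lfloor\min\Big\{\frac{c_0^2}{9\eps^2},\ \frac n{K^3\Delta b_0}\Big\}\Big\rfloor.
\]
Then $d\geq d_0$ when $\eps_0$ is small and $n$ is large. Let $b$ be the largest even integer with $K^3\Delta db\leq n$. We have $b\geq b_0$ and $n\leq2K^3\Delta r$, so all the lemmas above apply. Moreover, $m=\Theta(n)$, $d=\Theta(\min\{n,\eps^{-2}\})$ and $\log b=\Theta(\log(2+\eps^2n))$. Thus $md\log b=\Theta(\BB(n,\eps))$.

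\paragraph{The value version.}
Given an instance of $\HPP$, the players build $G_X$. Each takes the edges determined by his or her entries of $X$, and they divide the fixed edges by public fair coins. In setting (a), $c=1$ and the graph is simple and unweighted. In setting (b), $k=1$, so each entry of $X$ determines a single edge. As the pattern is independent of $X$, every edge is then assigned by an independent fair coin, as required.

The players run the protocol for HC, and Bob announces \No{} if the estimate is at least $(1-\eps)\Gamma$. Since $\eps\leq c_0/(3\sqrt d)$, we have $(1+\eps)(1-c_0/\sqrt d)<1-\eps$. By Lemma~\ref{lem:graph}, he announces \No{} with probability at least $2/3-0.05$ in the \No-case, and at most $1/3+0.05$ in the \Yes-case. By Lemma~\ref{lem:HPP}, the protocol uses $\Omega(md\log b)=\Omega(\BB(n,\eps))$ bits.

\paragraph{The tree version.}
Bob makes his tree binary, which does not increase its cost, and sends it to Alice. She replies with the cost of her edges. This solves the value version with $O(n\log n)$ additional bits. Considering the cases $\eps^{-2}\geq\sqrt n$ and $\eps^{-2}<\sqrt n$ shows that
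\[
\BB(n,\eps)\geq n\cdot\min\big\{\sqrt n,\ \tfrac12\eps_0^{-2}\log n\big\}.
\]
The constant in the bound for the value version does not depend on $\eps_0$. So for small $\eps_0$ and large $n$, the additional bits amount to at most half of that bound.

\paragraph{Streaming algorithms.}
The players simulate a $p$-pass algorithm with $s$ bits of memory on Alice's edges followed by Bob's, using at most $2ps$ bits. In setting (b), each player first shuffles his or her edges uniformly. The concatenated stream is then in uniformly random order, as in~\cite{CCM08}. Hence $s=\Omega(\BB(n,\eps)/p)$ in both settings. \qed

\appendix

\section{Standard Technical Tools}\label{app:tools}

\begin{proposition}[\cite{KLS20}]\label{prop:kls}
For any vectors $\xi_1,\dots,\xi_k\in\IR^n$, there are signs $\epsilon_1,\dots,\epsilon_k$ such that, in operator norm,
\[
\Big\|\sum_i\epsilon_i\xi_i\xi_i^\top\Big\|\leq4\,\Big\|\sum_i(\xi_i\xi_i^\top)^2\Big\|^{1/2}.
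\]
\end{proposition}

\begin{proposition}[$L^1$ Berry--Esseen theorem; see~\cite{Gol10}]\label{prop:be}
Let $\xi_1,\dots,\xi_k$ be independent mean-zero random variables with $|\xi_i|\leq2$ and total variance $s^2$. For every $1$-Lipschitz function $f$,
\[
\Big|\Exp f\Big(\sum_i\xi_i\Big)-\Exp f(sg)\Big|=O(1).
\]
\end{proposition}
The usual form of the bound is $O(\sum_i\Exp|\xi_i|^3/s^2)$, and here $\sum_i\Exp|\xi_i|^3\leq2s^2$. The case $s=0$ is trivial.

\begin{proposition}[Symmetrization and contraction~\cite{LT91}]\label{prop:uniform}
Let $\xi_1,\dots,\xi_k$ be independent bounded random vectors in $\IR^n$, and let $f$ be $1$-Lipschitz with $f(0)=0$. With independent uniform signs $\epsilon_i$,
\[
\Exp\sup_{x\in[-1,1]^n}\Big|\sum_i\big(f(\ip{\xi_i}x)-\Exp f(\ip{\xi_i}x)\big)\Big|
\leq4\Exp\Big\|\sum_i\epsilon_i\xi_i\Big\|_1
\leq4\sum_{v=1}^n\Big(\sum_i\Exp\xi_{iv}^2\Big)^{1/2}.
\]
\end{proposition}

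\begin{fact}[Donsker--Varadhan inequality]\label{fact:dv}
Let $Y$ be a random variable on a finite set, and let $Y_0$ be uniform on that set. Every real function $f$ satisfies $\Exp f(Y)\leq\KL(Y)+\log\Exp2^{f(Y_0)}$.
\end{fact}

\section{Missing Proof of Lemma~\ref{lem:H}}\label{app:H}

Let $H$ be the biadjacency matrix of a uniformly random simple bipartite graph with $m$ vertices of degree $3$ and $r$ vertices of degree $\Delta$. We show that, for fixed $\Delta$, both properties hold with probability $1-o(1)$ as $r\to\infty$. This suffices because $r\geq d_0b_0$.

Brito, Dumitriu, and Harris~\cite{BDH22} proved that, with probability $1-o(1)$, the second singular value of $H$ is at most $\sqrt{\Delta-1}+\sqrt2+o(1)$. The top singular vectors are constant, so (ii) follows.

Part (i) is Gallager's distance bound~\cite{Gal63}. We repeat the count because we need $\alpha$ to be polynomial in $1/\Delta$. Work in the configuration model, which matches the $3m$ row half-edges uniformly to the $3m$ column half-edges. For fixed $\Delta$, it produces a simple graph with probability bounded away from zero, and that graph is then uniform.

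If a set of $s\leq\alpha m$ rows sums to zero, its $3s$ half-edges can be paired so that each pair ends in a single column. There are at most $(3s)^{3s/2}$ pairings. Expose the pairs one at a time. Each ends in a single column with conditional probability at most $\Delta/(3m-3s)\leq2\Delta/(3m)$. Hence the expected number of such sets of size $s$ is at most
\[
\Big(\frac{em}s\Big)^s\Big(\frac{2\Delta s}m\Big)^{3s/2}\leq\Big(\frac{60\Delta^3s}m\Big)^{s/2}.
\]
This is at most $2^{-s}$ for all $s\leq\alpha m$, and it tends to zero for each fixed $s$. Its sum over $1\leq s\leq\alpha m$ is therefore $o(1)$. \qed

\end{document}
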